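# How Many Altitudes Does a Monitoring Team Need? The Price of Collision Avoidance for Interchangeable Mobile Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a team of interchangeable mobile sensors that monitors a rectangular grid. Given a plan computed with no regard for collisions, we ask how many flight altitudes are needed to make every planned observation at its planned time. Without obstacles, the answer is one: any plan with distinct initial cells and distinct final cells can be made collision-free with no delay, no lost visit, and no additional total energy. With $k$ obstacle cells and king moves in the plane, the worst-case number of altitudes is $\Theta(k\log k)$. The upper bound does not depend on the team size, the horizon, or the size of the grid. A network-flow algorithm finds the fewest altitudes for a given plan, and keeps sensors at a common altitude at least $1/\sqrt2$ cell widths apart in continuous time. As a consequence, most collision constraints in a recent integer program for energy-constrained monitoring do not affect its optimal value on open terrain.

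## I. Introduction

Drones that monitor an area are usually interchangeable. It matters that a cell is observed, but not which drone observes it. Lin, Nayak, Di Cairano, and Vinod [1] deploy such a team using an integer program, and they describe two ways to prevent collisions. Their earlier work [2] separates the sensors by altitude. In [1], the program forbids shared cells, and a linear assignment then reassigns the waypoints. The first option uses one altitude per sensor, while the second restricts the set of plans. This paper determines *how many altitudes are needed for collision avoidance to cost no time and no observations.*

Planning for interchangeable robots is well studied when only the initial and final cells are prescribed. Yu and LaValle [3] reduce the problem to network flow and bound the completion time by a quantity that grows with the team size. Later work improves the computation [4], [5]. On obstacle-free rectangles, Demaine *et al.* [6] attain a completion time within a constant factor of the largest distance to be traveled, even for labeled robots. For continuous motion, minimizing squared distances yields a clearance guarantee [7], and bottleneck assignments with suitable tie-breaking keep point robots apart [8]. These results do not bound the cost of collision avoidance when intermediate visits must keep their times, as observations and charging rendezvous do here.

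The closest earlier result comes from additive combinatorics. Plünnecke proved that a commutative layered graph satisfying Hall's condition between its first and last layers has vertex-disjoint paths from all first-layer vertices to the last layer [9], [10], [11, Prop. 3.1]. Read as a statement about robots, this says that collision avoidance causes no delay between two prescribed configurations of the unbounded empty grid. We have not seen that reading in the planning literature. Our obstacle-free proof borrows the Plünnecke–Ruzsa edge count, and was also guided by displacement convexity in optimal transport [12].

The main contribution of this work is the tight bound $\Theta(k\log k)$ on the number of altitudes in the presence of $k$ obstacle cells. It rests on an exact obstacle-free result, which extends Plünnecke's statement to prescribed intermediate visits, energy, and bounded workspaces. We also give a waypoint reassignment that respects the motion constraints and has the best possible clearance, and we apply the results to the planner of [1].

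*Notation:* $|\mathcal A|$ is the cardinality of a set $\mathcal A$, and $a_+=\max(a,0)$. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, and $B(u,r)=\{p:\|p-u\|\le r\}$. A *box* is a product of finite integer intervals.

## II. Problem statement

*Environment:* The environment is a box $\mathcal G\subset\mathbb Z^n$ with a set $\mathcal O\subset\mathcal G$ of obstacle cells. The remaining cells are *free*.

*Motion:* In each time step, a sensor moves between free cells by a vector from a finite set $\mathcal S\subset\mathbb Z^n$. Move $s$ uses energy $c(s)$.

**Assumption 1.** If $s\in\mathcal S$ and $s'\in\mathbb Z^n$ satisfy $|s'_i|\le|s_i|$ for all $i$, then $s'\in\mathcal S$ and $c(s')\le c(s)$.

Assumption 1 covers the *king moves* $\mathcal S=\{-1,0,1\}^2$ of [1], the four-neighbor grid with waiting, and Euclidean speed limits. We write $d(x,y)$ for the fewest steps from $x$ to $y$, and call a walk of that length a *geodesic*.

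*Plans:* A *plan* is a family of $N$ walks over the times $0,\dots,T$. An *event* is a pair $(t,x)$ of a time and a cell. Its *load* $\rho_t(x)$ is the number of sensors in $x$ at time $t$, and the event is *occupied* if its load is positive. A plan is *admissible* if $\rho_0\le1$ and $\rho_T\le1$. It is *collision-free* if all loads are at most one. Collisions between time steps are treated in Section III-B, and shared launch cells in Corollary 2.

*Replacements:* A *replacement* of a plan $\pi$ is a plan with the same $T$, $\rho_0$, and $\rho_T$ that occupies every event occupied by $\pi$. It therefore observes every cell that $\pi$ observes, at the same times. A plan *uses $H$ altitudes* if its sensors can be partitioned into $H$ collision-free groups.

For king moves, let $H^\star(k)$ be the least $H$ such that every admissible plan, in every environment with $|\mathcal O|\le k$, has a replacement that uses $H$ altitudes. Since $N$, $T$, and $\mathcal G$ are unrestricted, it is not evident that $H^\star(k)$ is finite.

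**Problem 1.** Given an admissible plan, compute a replacement that uses the fewest altitudes and keeps the sensors at each altitude apart in continuous time.

**Problem 2.** Determine $H^\star(0)$ and the growth of $H^\star(k)$.

## III. Methodology

We address Problem 1 in two stages. A flow computation chooses the occupied events and the altitudes. An assignment then chooses the transitions at each altitude.

### A. Choosing events and altitudes: Network flow

A *fractional plan* assigns a mass $f_t(x,s)\ge0$ to every legal move $s$ from $x$ at time $t<T$, subject to

$$\sum_s f_{t-1}(x-s,s)=\rho_t(x)=\sum_s f_t(x,s).\tag{1}$$

The first equality is omitted at $t=0$ and the second at $t=T$. Integral solutions of (1) decompose into plans. Given $\pi$ with loads $\rho^\pi$, and an integer $H\ge1$, consider

$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_{t,x,s}c(s)f_t(x,s)\\ \text{subject to}\quad&(1),\quad \rho_0=\rho_0^\pi,\quad\rho_T=\rho_T^\pi,\quad \min(\rho^\pi,1)\le\rho\le H.\end{aligned}\tag{2}$$

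Split each event $e$ into an arc $e^-\to e^+$ that carries its load. Then (2) is a minimum-cost flow problem with integer bounds, so it has an integral optimum whenever it is feasible [13].

An integral solution $f$ splits into $H$ collision-free groups by the standard integer decomposition argument. The flow $g=f/H$ satisfies (1) and $0\le g\le f$. Its loads are at most one, and equal one wherever $f$ has load $H$. These are again flow constraints with integer bounds, so some integral $g$ satisfies them. We give $g$ one altitude and repeat with $f-g$, whose loads are at most $H-1$.

### B. Choosing transitions: Restricted assignment

Fix one altitude and two consecutive times. Among the bijections between the two sets of occupied cells, we allow only those whose moves all lie in $\mathcal S$. We choose one of minimum energy, and break ties by minimizing $\sum\|s\|_2^2$. This is a linear assignment problem, and it changes no load.

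**Algorithm 1: Replacement with the fewest altitudes**

*Input:* an admissible plan $\pi$.

1. Find the least $H\le N$ for which (2) is feasible, and an integral optimum for that $H$.
2. Split the optimum into $H$ collision-free groups.
3. Apply the restricted assignment to each group at each step.

Any replacement that uses $H$ altitudes is feasible for (2). Hence Algorithm 1 uses the fewest altitudes. Its running time is polynomial in $|\mathcal G|$, $|\mathcal S|$, and $T$.

## IV. Theoretical guarantees

We now turn to Problem 2, beginning with open terrain.

**Proposition 1 (One altitude without obstacles).** *Let $\mathcal O=\emptyset$, and let Assumption 1 hold, in any dimension. Every admissible plan has a collision-free replacement of no greater total energy.*

The proof is in Appendix A. No sparsity is assumed: the team may fill any fraction of the box, and the original plan may place the whole team in one cell. Applying Proposition 1 to individually optimal walks gives the following.

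**Corollary 1.** *In the setting of Proposition 1, let $\mathcal A,\mathcal B\subseteq\mathcal G$ have equal size. The least horizon of a collision-free plan from $\mathcal A$ to $\mathcal B$ is $\min_\sigma\max_{x}d(x,\sigma(x))$, where $\sigma$ ranges over the bijections $\mathcal A\to\mathcal B$. For every horizon, the least total energy is the same with and without collision constraints.*

Thus, for interchangeable robots, the constant factor of [6] is exactly one. The head-on swaps that [6] forbids are removed by Proposition 3 below. On the unbounded grid, the horizon formula is the consequence of Plünnecke's theorem noted in Section I.

**Proposition 2 (Altitudes among obstacles).** *For king moves, $H^\star(k)=\Theta(k\log k)$. Specifically, for all integers $k,h\ge1$,*

$$H^\star(k)\le 22+4k+40000\,k(1+\log_2k),\tag{3}$$

$$H^\star(20h2^h)\ge h^22^h.\tag{4}$$

Appendices B and C prove (3), and Appendix D proves (4). The lower bound for all $k$ follows from (4) because $H^\star$ is nondecreasing.

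For the upper bound, an infeasible instance of (2) yields a small set of events crossed by many path segments. Proposition 1 limits the number of segments whose endpoints are joined without a detour. Every other segment can be rerouted to begin or end with a straight run to one of $O(k\log k)$ fixed cells, which limits their number too. We have not optimized the constant in (3), and it is too large to guide the design of small teams. Algorithm 1 gives the exact number for any particular plan.

**Proposition 3 (Continuous-time clearance).** *For king or four-neighbor moves in the plane, suppose that sensors move between cell centers in straight lines at constant velocity. After Step 3 of Algorithm 1, sensors at a common altitude are always at Euclidean distance at least $1/\sqrt2$.*

The proof is in Appendix E. The use of squared lengths comes from [7], and its combination with a limit on move length from [8]. Our addition is that restricting the assignment to legal moves loses no clearance on these grids.

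We next apply these results to the integer program [1, Eq. (11)], which minimizes the number of sensing cycles. Its constraint (7d) keeps the charging stations in distinct cells. Its constraint (7e) does the same for the sensors at steps $1,\dots,T_d-2$ of each cycle.

**Corollary 2.** *Consider that program on a box.*

*(a) Suppose that there are no obstacles, the stations start in distinct cells, and the set of cells open to stations is a box. Delete (7d), and keep (7e) only at steps $1$ and $T_d-2$. Then feasibility and the optimal value are unchanged.*

*(b) Allow $k$ obstacles and arbitrary roads, and delete (7e) entirely. Take any solution in which at most $C$ sensors share a cell at the beginning or end of each cycle. It has a replacement, cycle by cycle, that uses $C\,H^\star(k)$ altitudes.*

*Proof.* (a) Take a solution of the reduced program. In each cycle, apply Proposition 1 to the sensors between steps $1$ and $T_d-2$, and rename the sensors from then on. For the stations, concatenate all cycles and append the time reversal, which gives an admissible plan. Apply Proposition 1 in their box and keep the first half. Every visit and every rendezvous is an occupied event, so all are preserved.

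(b) In each cycle, view each sensor as an edge from its initial cell to its final cell. This bipartite multigraph has maximum degree at most $C$. By König's edge-coloring theorem [13], the sensors split into $C$ admissible plans. Replace each one separately. ∎

## V. Worst-case scenarios

*1) A single door:* Take a box with $k+1$ rows, and block column $0$ except for one cell. Send $k+1$ sensors from column $-k$ to column $k$ in $2k$ king moves. All of them must be in the door at time $k$, so $H^\star(k)\ge k+1$. In particular, Proposition 1 can fail with a single obstacle. Appendix D gains a logarithmic factor by adding perforated walls that act at many scales.

*2) Unrestricted Euclidean assignment:* The reassignment in [1, Sec. III-C] minimizes total Euclidean length over all bijections. For $m\ge2$, let the consecutive waypoint sets be

$$\{(0,0),\dots,(m-1,0)\}\quad\text{and}\quad\{(1,0),\dots,(m-1,0),(m,1)\}.$$

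One king move per sensor joins these sets. By the triangle inequality, however, the unique Euclidean optimum sends $(0,0)$ to $(m,1)$ and keeps the other sensors still. That move is illegal, and it passes within $1/\sqrt{m^2+1}$ of the sensor at $(1,0)$. The restricted assignment avoids both defects.

*3) The best clearance:* Both bijections from $\{(0,0),(1,0)\}$ to $\{(0,0),(0,1)\}$ bring the two sensors to distance $1/\sqrt2$ at mid-step. Hence no reassignment rule improves the constant in Proposition 3.

## VI. Conclusion

For interchangeable sensors on a grid, the number of altitudes needed to preserve an admissible plan is bounded in terms of the obstacles alone. One altitude suffices on open terrain. With $k$ obstacle cells, $\Theta(k\log k)$ altitudes are necessary and sufficient in the worst case. Our energy guarantee concerns the team total on open terrain, and our lower bound concerns plans whose visit times must be kept. Individual energy budgets and the trade-off between altitudes and permitted delay remain open.

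## Appendix

### A. Proof of Proposition 1

We first work with fractional plans on a finite torus $\Gamma=\prod_i\mathbb Z/2n_i\mathbb Z$, where every move is legal. Distinct elements of $\mathcal S$ count as distinct moves even if they agree in $\Gamma$.

**Claim 1.** *Let $f^0$ be a fractional plan on $\Gamma$ with loads $\rho^0$, where $\rho^0_0,\rho^0_T\le1$. There is a fractional plan with the same initial and final loads, the same total mass of each move $s$, and $\min(\rho^0,1)\le\rho\le1$.*

*Proof of Claim 1.* Let $\mathcal Q$ be the polytope of fractional plans that meet all these requirements except possibly $\rho\le1$. It contains $f^0$. Let $f$, with loads $\rho$, minimize $\sum_{t,x}(\rho_t(x)-1)_+^2$ over $\mathcal Q$. Suppose that $m=\max\rho>1$. Let $t$ be the earliest time at which $m$ is attained, and let $Z=\{z:\rho_t(z)=m\}$. Then $0<t<T$, $\rho_{t-1}<m$, and $\rho_{t+1}\le m$.

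By first-order optimality, $f$ also minimizes the linear function

$$L(g)=\sum_{\tau,x}(\rho_\tau(x)-1)_+\,\rho^g_\tau(x)$$

over $g\in\mathcal Q$. By averaging, choose a minimizer $g$ of $L$ whose support contains the support of every minimizer. After mixing $g$ with $f$, we may also assume that $\rho^g_t>1$ on $Z$. For $z\in Z$, let

$$\mathrm{In}(z)=\{s:g_{t-1}(z-s,s)>0\},\qquad \mathrm{Out}(z)=\{s:g_t(z,s)>0\}.$$

Take $s\in\mathrm{In}(z)$ and $s'\in\mathrm{Out}(z)$, and put $z'=z-s+s'$. Let a small mass make these two moves in the opposite order, so that it passes through $z'$ instead of $z$. The result lies in $\mathcal Q$, since the lower bound at $(t,z)$ is slack. If $z'\notin Z$, then $L$ decreases, which is impossible. So $z'\in Z$, and the result is another minimizer. By the choice of $g$,

$$z'\in Z,\qquad s'\in\mathrm{In}(z'),\qquad s\in\mathrm{Out}(z').\tag{5}$$

We now count edges as in [10], [11]. Let $D^+(x)$ be the number of moves $s$ with $x+s\in Z$ and $s\in\mathrm{In}(x+s)$. Let $D^-(y)$ be the number of moves $s$ with $y-s\in Z$ and $s\in\mathrm{Out}(y-s)$. Define the positive integers

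$$E_1=\sum_{z\in Z}|\mathrm{In}(z)|=\sum_xD^+(x),\qquad E_2=\sum_{z\in Z}|\mathrm{Out}(z)|=\sum_yD^-(y).$$

By (5), $D^+(z-s)\ge|\mathrm{Out}(z)|$ for $s\in\mathrm{In}(z)$, and $D^-(z+s)\ge|\mathrm{In}(z)|$ for $s\in\mathrm{Out}(z)$. The support of $f$ lies in that of $g$, so

$$mE_2=\sum_{z\in Z}\sum_s f_{t-1}(z-s,s)\,|\mathrm{Out}(z)|\le\sum_x\rho_{t-1}(x)D^+(x)<mE_1,$$

$$mE_1=\sum_{z\in Z}\sum_s f_t(z,s)\,|\mathrm{In}(z)|\le\sum_y\rho_{t+1}(y)D^-(y)\le mE_2.$$

This is a contradiction. □

Now let $\mathcal G=\prod_i\{0,\dots,n_i-1\}$. The $2^n$ images of $\mathcal G$ under the reflections $x_i\mapsto-1-x_i$ partition $\Gamma$. Let $\phi:\Gamma\to\mathcal G$ fold these images back onto $\mathcal G$. Coordinate $i$ of $\phi(x+s)-\phi(x)$ has absolute value at most $|s_i|$. By Assumption 1, folding turns each move into a legal move of no greater energy.

Given an admissible plan $\pi$, take all $2^n$ reflections of each of its walks. The resulting plan on $\Gamma$ has loads $\rho^\pi_t\circ\phi$ and $2^n$ times the energy of $\pi$. Apply Claim 1, fold the result, and divide it by $2^n$. Each load is now the average of the loads over a fiber of $\phi$. We obtain a feasible solution of (2) with $H=1$ whose energy is at most that of $\pi$. An integral optimum of (2) is the required replacement. ∎

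### B. Geodesics among obstacles

Appendices B–D use king moves. Let $|\mathcal O|\le k$, where $k\ge1$. A *run* is a walk, possibly of length zero, that repeats one nonzero move. The goal of this appendix is Claim 3. It is similar in spirit to the $O(k\log k)$ auxiliary points of [14], but here a single straight run must reach an auxiliary point.

**Claim 2.** *Consider a box $\mathcal G'$ with obstacles $\mathcal O'$ and distance $d'$. Let $d'(u,v)<\infty$, and suppose that $u$ is* clear*, meaning that $|\mathcal O'\cap B(u,r)|<r$ for all integers $r\ge1$. Put $\Delta=v-u$, and suppose that either*

*(a) $s=(1,1)$ and $\Delta_1,\Delta_2\ge1$, or*

*(b) $s=(1,0)$, $\Delta_1\ge1$, and $|\Delta_2|\le(\Delta_1-1-|\mathcal O'|)_+$.*

*Then some geodesic from $u$ to $v$ starts with the move $s$. The same holds after reflecting or exchanging the coordinates.*

*Proof of Claim 2.* Translate so that $u=0$. The cell $s$ lies in $\mathcal G'$ and is free. Call a free cell $q$ *good* if $d'(s,q)\le\|q\|-1$. Since $d'(0,q)\ge\|q\|$, it suffices to find a good cell on a geodesic from $0$ to $v$.

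*Constructing fences.* Fix a column $J$ to the right of $\mathcal G'$. A *lower fence* is a walk $(j,\alpha(j))$, $1\le j\le J$, in $\mathbb Z^2\setminus\mathcal O'$ that starts at $s$ and uses only the moves $(1,0)$ and $(1,-1)$. Let $R_j\subseteq B(0,j)$ be the set of cells in column $j$ reachable in this way. Under these two moves, a nonempty subset of a column has at least one more successor than it has elements. Removing obstacles column by column gives, by induction,

$$|R_j|\ge j-|\mathcal O'\cap B(0,j)|\ge1.$$

Choose a fence $\alpha$ that ends at the lowest cell of $R_J$. It is monotone in both coordinates, so it never re-enters $\mathcal G'$ after leaving. Hence all its cells in $\mathcal G'$ are good.

*Crossing a fence.* Let $q',q$ be adjacent free cells of $\mathcal G'$, both in positive columns, with $q'_2<\alpha(q'_1)$ and $q_2\ge\alpha(q_1)$. We show that $q$ is good. We have

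$$\alpha(q_1)\le q_2\le q_2'+1\le\alpha(q_1').$$

If $q_2=\alpha(q_1)$, then $q$ is on the fence. Otherwise $\alpha(q_1')>\alpha(q_1)$, which forces $q'_1=q_1-1$ and $q_2=\alpha(q'_1)$. Then $q$ is one step to the right of the fence cell $(q_1',q_2)\in\mathcal G'$. In both cases $d'(s,q)\le q_1-1$.

*Case (b).* We have $\alpha(J)\le-(J-1-|\mathcal O'|)$, and hence $\alpha(j)\le-(j-1-|\mathcal O'|)_+$ for all $j$. Symmetrically, there is an upper fence $\beta$ with $\beta(j)\ge(j-1-|\mathcal O'|)_+$. The region $\{q:q_1\ge1,\ \alpha(q_1)\le q_2\le\beta(q_1)\}$ contains $v$ but not $0$. Let $q$ be the first cell of a geodesic in this region, and let $q'$ be its predecessor. If $q'_1=0$, then $q=s$. Otherwise the step crosses a fence. Either way, $q$ is good.

*Case (a).* Construct a second fence $(\alpha'(j),j)$ with the roles of the coordinates exchanged. Let

$$\Omega_1=\{q:q_1\ge1,\ q_2\ge\alpha(q_1)\},\qquad\Omega_2=\{q:q_2\ge1,\ q_1\ge\alpha'(q_2)\}.$$

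Since $\alpha,\alpha'\le1$, their union contains $v$ but not $0$. Let $q'\to q$ be the first step of a geodesic into the union. By symmetry, assume that $q\in\Omega_1$. If $q_1'\ge1$, the step crosses $\alpha$. Otherwise $q_1=1$ and $q_2\ge1$. Then either $q=s$, or $q'_2\ge1$ and $q\in\Omega_2$, so that the step crosses $\alpha'$. In all cases, $q$ is good. □

**Claim 3.** *There is a set $W$ of at most $2500k(1+\log_2k)$ cells with the following property. Whenever $\|x-y\|<d(x,y)<\infty$, some geodesic between $x$ and $y$ begins, from one of its two ends, with a run that ends in $W$.*

*Proof of Claim 3.* For each $\ell\in\{1,2,4,\dots\}$, tile $\mathbb Z^2$ by the dyadic squares of side $\ell$. Call such a square *heavy* if at least $\ell$ obstacles lie within maximum-norm distance $12\ell$ of it. Let $W$ consist of the border cells of all heavy squares.

Each obstacle is counted by at most $25^2$ squares of side $\ell$. So there are at most $625k/\ell$ heavy squares of that side, each with at most $4\ell$ border cells. Heavy squares have $\ell\le k$, and the bound on $|W|$ follows.

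Let $w(u)$ be the side of the smallest heavy square containing $u$, or $\infty$ if there is none. Adjacent cells outside $W$ lie in the same heavy squares, so $w(\cdot)$ is constant along any walk that avoids $W$. If $x$ or $y$ lies in $W$, a run of length zero suffices. Otherwise, assume by symmetry that $w:=w(x)\le w(y)$. Note that $w\ge4$, since smaller squares consist entirely of border cells.

Let $\mathcal G'=\mathcal G\cap B(x,3w)$, which is all of $\mathcal G$ if $w=\infty$, and let $\mathcal O'=\mathcal O\cap\mathcal G'$. Every $u\in\mathcal G'$ with $w(u)\ge w$ is clear:

- For $r<w$, choose a power of two $\ell$ with $\ell\le r<2\ell$. The square of side $\ell$ containing $u$ is not heavy, so $B(u,r)$ contains fewer than $r$ obstacles.
- For $r\ge w$, the square of side $w/2$ containing $u$ is not heavy, and $\mathcal G'\subseteq B(u,6w)$. So $|\mathcal O'|<w/2<r$.

Fix a geodesic from $x$ to $y$.

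*Case 1: the geodesic leaves $\mathcal G'$.* Then $w<\infty$. Let $v$ be its first cell with $\|v-x\|=3w$, so that $d'(x,v)=d(x,v)$. Orient the axes so that $v-x=(3w,b)$ with $b\ge0$. Put $s=(1,1)$ if $b\ge w$, and $s=(1,0)$ otherwise.

Suppose that $j<w$ and that the run $x,\dots,x+js$ avoids $W$ and begins a geodesic to $v$ in $\mathcal G'$. Then Claim 2 applies at $x+js$ and extends the run by one step. For $s=(1,0)$, its hypothesis holds because $b<w\le3w-j-1-|\mathcal O'|$. A run of $w$ cells from $x$ must meet the border of the heavy square of side $w$ containing $x$. So the run reaches $W$ while on a geodesic to $v$, and hence on a geodesic to $y$.

*Case 2: the geodesic stays in $\mathcal G'$.* Then $d'(x,y)=d(x,y)$. Orient the axes so that $y-x=(a,b)$ with $0\le b\le a$, and put $v=x+(b,b)$. By Claim 2(a), the diagonal run from $x$ stays on a geodesic to $y$ until it reaches $W$ or $v$. If it reaches $v$, apply Claim 2(b) to the horizontal run from $y$ toward $v$. This run stays on a geodesic to $v$, and hence to $x$, until it reaches $W$ or $v$. If both runs reach $v$, then $d(x,y)=a=\|x-y\|$, contrary to the hypothesis. □

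### C. Proof of Proposition 2: Upper bound

Let $H=22+4k+16|W|$. Among the replacements of an admissible plan $\pi$, choose one that minimizes $\sum_e(\rho(e)-H)_+$, where $e$ ranges over the events. By Section III-A, it suffices to show that this minimum is zero. Suppose instead that $\rho(e_0)>H$ for some event $e_0$. Its time is strictly between $0$ and $T$.

*Extracting a cut.* On the split nodes $e^\pm$ of the free events, form the residual graph with the following arcs:

- every legal move, and the reverse of every move that is used;
- $e^-\to e^+$, if the time of $e$ is strictly between $0$ and $T$ and $\rho(e)<H$;
- $e^+\to e^-$, if the time of $e$ is strictly between $0$ and $T$ and $\rho(e)>\min(\rho^\pi(e),1)$.

Let $U$ consist of the nodes reachable from $e_0^-$, together with all nodes $e^+$ at time $T$. No node $e^-$ at time $0$ lies in $U$. Also $e_0^+\notin U$, since otherwise one unit of flow around a residual cycle would reduce the excess. Define

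$$Z=\{e:e^-\in U,\ e^+\notin U\},\qquad Y=\{e\text{ occupied}:e^-\notin U,\ e^+\in U\}.$$

Events in $Z$ have load at least $H$, and $e_0\in Z$. Events in $Y$ have load exactly one. No legal move leaves $U$, which gives the following separation property.

**(S)** *Every obstacle-avoiding walk from an event of $Y$ to a later event of $Y$ contains an event of $Z$ strictly between them.*

Each sensor starts outside $U$ and ends inside $U$, and no used move enters or leaves $U$. Its events in $Y\cup Z$ therefore alternate as $Y,Z,Y,\dots,Y$. Call the part between two consecutive events of $Y$ a *segment*, and call these two events its *source* and *sink*. Distinct segments have distinct sources and distinct sinks. The number of segments is

$$\sum_{e\in Z}\rho(e)>H|Z|.\tag{6}$$

We contradict (6) by counting three kinds of segments. Call a segment from $(a,x)$ to $(b,y)$ *exceptional* if $Z$ has an event in cell $x$ after time $a$, or in cell $y$ before time $b$. Any other segment is *direct* if $d(x,y)=\|x-y\|$, and *detoured* otherwise.

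By (S), two events of $Y$ in the same cell are separated by an event of $Z$ in that cell. So the map from a source to the next event of $Z$ in its cell is injective where it is defined. The same holds for sinks with time reversed. Hence there are at most $2|Z|$ exceptional segments.

For a segment that is not exceptional, consider any walk from its source to its sink that waits at $x$, follows a geodesic, and waits at $y$. By (S), *this walk meets $Z$ while it follows the geodesic.*

**Claim 4.** *There are at most $4(k+1)|Z|$ direct segments.*

*Proof of Claim 4.* By symmetry among the four axis directions, it suffices to show that at most $(k+1)|Z|$ direct segments have $d(x,y)=y_1-x_1$. Define the *phase* of an event $(t,p)$ as $t-p_1$. The phase never decreases along a walk. It increases by one with each wait, and it is constant along the geodesics of these segments.

By varying the initial wait, we see that every integer from the phase of the source to the phase of the sink is the phase of an event of $Z$. Split the set of phases of $Z$ into maximal integer intervals $I$, so that $\sum_I|I|\le|Z|$. Both ends of each segment under consideration have phases in the same interval.

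Fix $I$. Suppose that it contains $M_I$ of these segments, carried by $N_I$ sensors, and let $Y_I$ be the set of their sources and sinks. Events of $Y$ have load one, so $|Y_I|\ge M_I+N_I$.

These $N_I$ sensors form an admissible plan. Apply Proposition 1 to it, *ignoring the obstacles*. The result is a collision-free plan of $N_I$ sensors that occupies all of $Y_I$. It therefore contains at least $M_I$ walks between events of $Y_I$ with pairwise disjoint interiors. All phases along these walks lie in $I$. By (S), each walk has an interior event that lies in $Z$ or on an obstacle. An obstacle cell has at most one event of each phase, so

$$M_I\le|\{e\in Z:\text{the phase of }e\text{ lies in }I\}|+k|I|.$$

Summing over $I$ proves the claim. □

**Claim 5.** *There are at most $16(1+|W|)|Z|$ detoured segments.*

*Proof of Claim 5.* For each such segment, fix a geodesic given by Claim 3. By time reversal, it suffices to show that at most $8(1+|W|)|Z|$ of these geodesics have their run at the source.

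Let the run use move $s$ and end in $p\in W$, choosing any nonzero $s$ if the run has length zero. Follow the geodesic from the source without waiting, and let $z$ be the first event of $Z$ that is met. Label the segment $(z,s)$ if $z$ lies on the run, and $(z,s,p)$ otherwise. There are at most $8(1+|W|)|Z|$ labels.

The label determines an event $e$ on the run. In the first case, take $e=z$. In the second case, write $z=(t,q)$ and take $e=(t-d(p,q),p)$. The source reaches $e$ by repeating $s$, with no event of $Z$ strictly in between.

If two segments had the same label, the later source would lie on the run from the earlier source to $e$. No event of $Z$ would lie between the two sources, contradicting (S). □

The three counts sum to at most

$$\bigl(2+4(k+1)+16(1+|W|)\bigr)|Z|=H|Z|,$$

which contradicts (6). The bound on $|W|$ in Claim 3 now gives (3). ∎

### D. Proof of Proposition 2: Lower bound

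*Environment.* Let $P=4h2^h$ and $\mathcal G=\{-2P,\dots,2P\}\times\{0,\dots,P\}$. For $1\le i<2^h$, let $2^{\nu(i)}$ be the largest power of two dividing $i$, and put $\delta_i=h-\nu(i)\in\{1,\dots,h\}$. Place the obstacles as follows.

- Block column $0$, except for the *door* $(0,0)$.
- In columns $\pm P$, block the rows within $\delta_i$ of row $4hi$, for every $i$.
- Block columns $\pm(P+2)$, except for one *hole* in each row $4hi$.

Each of these five columns has a free cell, so $|\mathcal O|\le5P=20h2^h$.

Put $r_\nu=2h2^\nu$. For each $i$, with $\nu=\nu(i)$, take as *targets* the cells

$$(P+2+r_\nu,\ y),\qquad|y-4hi|\le h2^\nu.$$

These cells are all distinct. For each $\nu\in\{0,\dots,h-1\}$, there are $2^{h-1-\nu}$ indices $i$ with $\nu(i)=\nu$. So the number of targets is $N\ge h^22^h$.

*Distances.* Let $F(a)$ be the distance from the door to a target $a$ with index $i$, and let $\nu=\nu(i)$. We show that

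$$F(a)=P+1+(h-\nu)+r_\nu.\tag{7}$$

The free cell $(P,4hi+\delta_i+1)$ is $P$ steps from the door. From there, hole $i$ is reached in $\delta_i+1$ steps through column $P+1$, and $a$ is reached in $r_\nu$ further steps. This gives the upper bound in (7).

For the lower bound, let $j$ be the last hole on a walk from the door to $a$. Before reaching it, the walk visits a free cell of column $P$, which is at least $\delta_j+1$ rows from hole $j$. The walk therefore has length at least

$$P+1+\delta_j+\|a-(P+2,4hj)\|.$$

If $\nu(j)\le\nu$, then $\delta_j\ge\delta_i$ and the last term is at least $r_\nu$. If $\nu(j)>\nu$, then $|i-j|\ge2^\nu$, so the last term is at least $3h2^\nu\ge r_\nu+\delta_i$. This proves (7).

It follows that distinct targets $a,a'$ satisfy

$$|F(a)-F(a')|<\|a-a'\|.\tag{8}$$

Indeed, targets with the same $\nu$ have the same $F$. If $\nu'>\nu$, their columns differ by $r_{\nu'}-r_\nu$, while $F$ differs by $r_{\nu'}-r_\nu-(\nu'-\nu)$, which is nonnegative and strictly smaller.

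*Plan.* Let $t_0=\max_aF(a)$ and $T=2t_0$. Write $\bar a$ for the reflection of $a$ in column $0$. For each target $a$, one sensor waits at $\bar a$ until time $t_0-F(a)$, passes the door at time $t_0$, reaches $a$ at time $t_0+F(a)$, and waits there. This plan is admissible.

Any replacement has $N$ sensors. It occupies the $N$ departure events $(t_0-F(a),\bar a)$ and the $N$ arrival events $(t_0+F(a),a)$. By (8), no sensor can occupy two departure events or two arrival events. So every sensor occupies exactly one of each, and passes the door between them. Its departure prevents it from doing so before time $t_0$, and its arrival prevents it from doing so after time $t_0$. All $N$ sensors are therefore in the door at time $t_0$, and at least $h^22^h$ altitudes are needed. ∎

### E. Proof of Proposition 3

Let $a,b\in\mathbb Z^2\setminus\{0\}$ be the relative positions of two sensors at a common altitude before and after a step. During the step, their relative position is $(1-\lambda)a+\lambda b$ for $\lambda\in[0,1]$. If $a\cdot b\ge0$, its squared length is at least $(1-\lambda)^2+\lambda^2\ge1/2$. If $a_ib_i>0$ for some $i$, its length is at least one.

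In the remaining case, $a_ib_i\le0$ for both coordinates, with strict inequality for at least one. Exchange the two destinations.

- If $a_ib_i<0$, then $|a_i-b_i|\le2$ forces $a_i=-b_i=\pm1$. The sensors were trading values in coordinate $i$, and after the exchange neither moves in that coordinate.
- If $a_ib_i=0$, the exchange preserves the unordered pair of displacements in coordinate $i$.

The new moves are therefore the old moves, in some order, each with at least one nonzero coordinate set to zero. By Assumption 1, they are legal and use no more energy. Their squared lengths have a strictly smaller sum, which contradicts the choice of the assignment. ∎
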